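# FUNCTIONAL INEQUALITIES AND VANISHING PENALTIES WITH APPLICATIONS TO NONCONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dinh, López, and Volle showed that the asymptotic dual transcription of the inequality $F(0,\cdot)\ge h$, with $h$ proper, convex, and lower semicontinuous, is governed by the condition $F^{**}(0,\cdot)=(F(0,\cdot))^{**}$. We go beyond this condition by adding to $F$ convex penalties that tend to zero pointwise on a prescribed subspace, and we determine exactly when the resulting transcription is valid in locally convex spaces. Suppose that $F$ has a continuous affine minorant. If the penalties tend to zero everywhere, the role of the closed convex hull of $F$ passes to the convex hull of its lower semicontinuous envelope. If they need only tend to zero on the unperturbed subspace, every lower semicontinuous $F$ is covered. In Banach spaces we also determine when finitely many fixed penalties, or quadratic ones, are enough. Farkas-type, optimality, and duality results follow for closed nonconvex systems whose objective has a polynomial lower bound.

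**Key words.** functional inequalities, nonconvex Farkas lemma, augmented Lagrangians, asymptotic duality

**AMS subject classifications.** Primary, 90C46, 90C26; Secondary, 49N15, 90C48

## 1. Introduction.

Let $U$ and $X$ be locally convex spaces, $F$ an extended real-valued function on $U\times X$, and $h$ a proper convex lower semicontinuous (lsc) function on $X$. Farkas lemmas, subdifferential formulas, and duality theorems can all be read as dual descriptions of the inequality

$$(*)\qquad F(0,\cdot)\ge h.$$

For convex lsc $F$, Dinh, Goberna, López, and Volle [5] described $(*)$ by nets of linear multipliers, with no constraint qualification. Dinh, López, and Volle [7, Theorem 1] then treated any $F$ with $F(0,\cdot)$ proper and $\operatorname{dom}F^*\ne\emptyset$. They proved that the same description is valid for all such $h$ if and only if

$$F^{**}(0,\cdot)=(F(0,\cdot))^{**}.\tag{1.1}$$

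Later work with linear multipliers includes [4], [6], and [8]. A criterion written in terms of $F^*$ alone cannot distinguish $F$ from $F^{**}$, so getting past (1.1) requires an additional dual object.

The usual choice is a nonlinear term in the variable $u$, as in augmented Lagrangian duality and abstract convexity [12, section 11.K], [13], [1], [9], and most recently norm-cone conjugation [10]. There the absence of a duality gap requires lower semicontinuity of the value function at the origin (see also [14]). This is again a qualification condition, and it can fail for the indicator function of a closed subset of the plane (Example 1).

In this paper we use penalties $q_i(u,x)$ in both variables and require that $q_i\to0$ pointwise on $N\times X$, where $N$ is a prescribed subspace of $U$. Theorem 1, our main result, identifies the affine minorants of $F(0,\cdot)$ that can be certified in this way, for arbitrary $F$. When $\operatorname{dom}F^*\neq\emptyset$, its two extreme cases are as follows.

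* For $N=U$, the transcription is valid exactly when $(\operatorname{co}\overline F)(0,\cdot)$ and $F(0,\cdot)$ have the same biconjugate. Only finite convex combinations are involved, whereas (1.1) involves the closed convex hull of $F$.
* For $N=\{0\}$, it is valid whenever $F$ is lsc at the points of $\{0\}\times X$ (Corollary 1). No convexity, compactness, or property of the value function is needed.

Both conditions of Theorem 1 are strictly weaker than (1.1) (Examples 1 and 2), and the theorem of [7] can be recovered from ours (Proposition 2). Theorem 2 also removes the convexity of $h$, for lsc $h$ with a suitable lower bound. Theorem 3 shows that no finite list of continuous penalties serves all lsc functions when $U\neq\{0\}$ and $X$ are Banach spaces and $X$ is infinite-dimensional. Sections 5 and 6 contain the applications.

Several ideas are borrowed. Penalizing the perturbation comes from augmented Lagrangians, and adding a term that disappears in the limit comes from limiting Lagrangians [2] and Tikhonov regularization. The reduction to finite-dimensional subspaces is the device behind Ioffe's weak fuzzy sum rule (see [3]). The counterexamples in Theorem 3 are in the spirit of [16]. The contribution here is the exact global characterization and its sharpness.

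## 2. Notation and preliminary results.

Throughout, $U$ and $X$ are real Hausdorff locally convex spaces, $Z:=U\times X$, and dual spaces carry the weak* topology. We write $\Gamma(X)$ for the proper lsc convex functions on $X$, $i_A$ for the indicator function of $A$, and $\partial_\varepsilon$ for the $\varepsilon$-subdifferential. The conjugate and the convex hull of a function $f$ are $f^*$ and $\operatorname{co}f$. The biconjugate $f^{**}$ is the supremum of the continuous affine minorants of $f$. We use the rule $(+\infty)-(+\infty)=+\infty$. Convex combinations are finite and have positive weights.

Fix $\alpha>1$. A *penalty cone* is a set $\mathcal Q$ of functions $p^\alpha$, with $p$ a continuous seminorm on $Z$, such that

* $\mathcal Q$ is stable under addition and multiplication by nonnegative scalars;
* $|\langle z^*,\cdot\rangle|^\alpha\in\mathcal Q$ for all $z^*\in Z^*$;
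* $q\circ(\mathrm{Id}-\Pi)\in\mathcal Q$ for all $q\in\mathcal Q$ and all continuous finite-rank projections $\Pi$ on $Z$.

The sets $[q<1]$, $q\in\mathcal Q$, form a base of neighborhoods of zero for a locally convex topology $\tau$ lying between the weak and the original topology. There are three main examples.

* The cone $\mathcal Q_s$ of all the functions $p^\alpha$ gives the original topology.
* The cone $\mathcal Q_w$ of the finite sums $\sum_j|\langle z_j^*,\cdot\rangle|^\alpha$ gives the weak topology.
* For $\alpha=2$, the cone $\mathcal Q_2$ of the nonnegative continuous quadratic forms gives the norm topology if $Z$ is isomorphic to a Hilbert space.

We fix a penalty cone $\mathcal Q$. A bar over a function denotes its $\tau$-lsc envelope, $X$ being identified with $\{0\}\times X$.

Let $F:Z\to\mathbb R\cup\{+\infty\}$, and let $N$ be a linear subspace of $U$. An *$N$-certificate* for $(x^*,r)\in X^*\times\mathbb R$, relative to $F$, is a net $(u_i^*,x_i^*,q_i,\varepsilon_i)_{i\in I}\subset U^*\times X^*\times\mathcal Q\times\mathbb R$ such that

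$$(F+q_i)^*(u_i^*,x_i^*)\le r+\varepsilon_i\quad\forall i\in I,$$

$$(x_i^*,\varepsilon_i)\to(x^*,0_+),\qquad q_i(z)\to0\quad\forall z\in N\times X.$$

The certificate is *linear* if $q_i=0$ for all $i$.

We shall use the growth condition

$(G_N)$ for every finite $K\subset N\times X$ and every $\varepsilon>0$, there is $q\in\mathcal Q$ such that $q\le\varepsilon$ on $K$ and $F+q$ is bounded below.

It holds for every $N$ if $F\ge-c-q_0^{\theta}$ for some $c\in\mathbb R$, $q_0\in\mathcal Q$, and $0<\theta<1$: take $q=\delta q_0$ with $\delta>0$ small. In particular it holds if $\operatorname{dom}F^*\ne\emptyset$.

Next, define

$$F_N(x):=\inf\Big\{\sum_k\lambda_k\overline F(u_k,x_k):\ u_k\in N,\ \sum_k\lambda_k(u_k,x_k)=(0,x)\Big\},$$

the infimum being taken over convex combinations. Continuous affine functions are $\tau$-continuous, and therefore

$$F^{**}(0,\cdot)\le F_U\le F_N\le F_{\{0\}}=\operatorname{co}\big(\overline F(0,\cdot)\big)\le F(0,\cdot).\tag{2.1}$$

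Given a finite-dimensional subspace $E\subset Z$, choose a basis $(e_j)$ of $E$ and biorthogonal functionals $z_j^*\in Z^*$, and put

$$\Pi z:=\sum_j\langle z_j^*,z\rangle e_j,\qquad b(z):=\sum_j|\langle z_j^*,z\rangle|^\alpha.\tag{2.2}$$

Then $b\in\mathcal Q$, $b=b\circ\Pi$, and $b^{1/\alpha}$ is a norm on $E$. The first lemma below produces a multiplier on $E$. The second extends an inequality from $E$ to $Z$ by means of a penalty that is zero on $E$.

**LEMMA 1.** *Let $g:E\to\mathbb R\cup\{+\infty\}$ be lsc and supercoercive, that is, $g(z)/\|z\|\to+\infty$ as $\|z\|\to\infty$. Assume that $\operatorname{co}g\ge0$ on $E\cap(\{0\}\times X)$. Then for each $\varepsilon>0$ there is $u^*\in U^*$ such that*

$$g(u,x)>\langle u^*,u\rangle-\varepsilon\quad\forall(u,x)\in E.$$

*Proof.* If $g\equiv+\infty$, take $u^*=0$. Otherwise we use the fact that, in finite dimension, the convex hull of a proper lsc supercoercive function is again proper, lsc, and supercoercive [12, Corollary 3.47].

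On the projection $E_U$ of $E$ to $U$, define
$$v(u):=\min\{\operatorname{co}g(u,x):(u,x)\in E\}.$$
This function is proper and convex, and $v(0)\ge0$. It is lsc because its sublevel sets are projections of compact sets. Hence $v=v^{**}$, and $v$ has an affine minorant whose value at $0$ exceeds $-\varepsilon$. Extend the linear part of this minorant from the finite-dimensional space $E_U$ to an element $u^*\in U^*$. ∎

**LEMMA 2.** *Let $G:Z\to\mathbb R\cup\{+\infty\}$ be $\tau$-lsc and bounded below, let $\delta>0$, and let $a$ be a continuous affine function on $Z$ with $G+\delta b>a$ on $E$. Then there is $q\in\mathcal Q$ such that $q=0$ on $E$ and $G+\delta b+q\ge a$ on $Z$.*

*Proof.* Let $G\ge-c$, put $D:=G+\delta b-a$, and let $q_1:=|\langle w^*,\cdot\rangle|^\alpha$, where $w^*$ is the linear part of $a$. For $z\in Z$ write $e=\Pi z$ and $w=z-e$. Since $a(z)\le a(e)+1+q_1(w)$, we have

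$$D(z)+q_1(w)\ge m(e):=\delta b(e)-a(e)-c-1.\tag{2.3}$$

As $\alpha>1$, there are $M\ge0$ and a compact set $B\subset E$ such that $m\ge-M$ on $E$ and $m\ge0$ on $E\setminus B$. The set $[D>0]$ is $\tau$-open and contains the compact set $B$. It therefore contains $B+[q_2<1]$ for some $q_2\in\mathcal Q$. Set

$$q:=(q_1+Mq_2)\circ(\mathrm{Id}-\Pi).$$

Then $q\in\mathcal Q$ and $q=0$ on $E$. If $e\notin B$ or $q_2(w)\ge1$, then $D(z)+q(z)\ge0$ by (2.3). In the remaining case $z\in B+[q_2<1]$, so $D(z)>0$. ∎

In the present terminology, the result that we improve reads as follows.

**PROPOSITION 1** (see [7, Theorem 1]). *Assume that $F(0,\cdot)$ is proper and $\operatorname{dom}F^*\ne\emptyset$. Then (1.1) holds if and only if, for every $h\in\Gamma(X)$, the inequality $(*)$ is equivalent to the existence of a linear certificate for each pair $(x^*,h^*(x^*))$ with $x^*\in\operatorname{dom}h^*$.*

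## 3. Functional inequalities beyond the second conjugate condition.

The first part of the main theorem makes no assumption on $F$.

**THEOREM 1.** *Let $F:U\times X\to\mathbb R\cup\{+\infty\}$, and let $N$ be a linear subspace of $U$.*

(i) *A pair $(x^*,r)\in X^*\times\mathbb R$ has an $N$-certificate if and only if $(G_N)$ holds and $(F_N)^*(x^*)\le r$. In that case one can take $x_i^*=x^*$ for all $i$.*

(ii) *If $(G_N)$ holds, in particular if $\operatorname{dom}F^*\ne\emptyset$, the following statements are equivalent.*

(a) $(F_N)^{**}=(F(0,\cdot))^{**}$.

(b) *For any $h\in\Gamma(X)$,*

$$F(0,\cdot)\ge h\iff\left\{\begin{array}{l}\forall x^*\in\operatorname{dom}h^*\text{ there is a net }(u_i^*,x_i^*,q_i,\varepsilon_i)_{i\in I}\subset U^*\times X^*\times\mathcal Q\times\mathbb R\\ \text{with }(F+q_i)^*(u_i^*,x_i^*)\le h^*(x^*)+\varepsilon_i\ \ \forall i\in I,\\ (x_i^*,\varepsilon_i)\to(x^*,0_+),\text{ and }q_i\to0\text{ pointwise on }N\times X.\end{array}\right.$$

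*Proof.* (i) Suppose that a certificate exists, and write $z_i^*=(u_i^*,x_i^*)$. Then

$$F(z)\ge\langle z_i^*,z\rangle-q_i(z)-r-\varepsilon_i\quad\forall z\in Z.\tag{3.1}$$

Given a finite $K\subset N\times X$ and $\varepsilon>0$, choose $i$ with $q_i\le\varepsilon/2$ on $K$. Then choose $\delta>0$ with $\delta|\langle z_i^*,\cdot\rangle|^\alpha\le\varepsilon/2$ on $K$. By (3.1), $F+q_i+\delta|\langle z_i^*,\cdot\rangle|^\alpha$ is bounded below. This proves $(G_N)$.

The right-hand side of (3.1) is $\tau$-continuous, so (3.1) also holds for $\overline F$. For a convex combination $\sum_k\lambda_kz_k=(0,x)$ of points of $N\times X$, we obtain

$$\sum_k\lambda_k\overline F(z_k)\ge\langle x_i^*,x\rangle-\sum_k\lambda_kq_i(z_k)-r-\varepsilon_i.$$

The right-hand side tends to $\langle x^*,x\rangle-r$. Hence $F_N\ge\langle x^*,\cdot\rangle-r$, that is, $(F_N)^*(x^*)\le r$.

Conversely, assume $(G_N)$ and $(F_N)^*(x^*)\le r$, and put $\ell(u,x):=\langle x^*,x\rangle-r$. Fix a finite $K\subset N\times X$ and $\varepsilon>0$. Let $E:=\operatorname{span}K$, and let $b$ be as in (2.2). Choose $q_0\in\mathcal Q$ and $\delta>0$ such that $F+q_0$ is bounded below and $q_0+\delta b\le\varepsilon$ on $K$.

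The function $G:=\overline F+q_0$ is $\tau$-lsc and bounded below. Hence the restriction $g$ of $G+\delta b-\ell$ to $E$ is lsc and supercoercive. Since $E\subset N\times X$ and $q_0+\delta b\ge0$, every convex combination $\sum_k\lambda_kz_k=(0,x)$ of points of $E$ satisfies

$$\sum_k\lambda_kg(z_k)\ge F_N(x)-\langle x^*,x\rangle+r\ge0.$$

By Lemma 1 there is $u^*\in U^*$ such that $G+\delta b>a$ on $E$, where
$$a(u,x):=\langle u^*,u\rangle+\langle x^*,x\rangle-r-\varepsilon.$$
By Lemma 2 there is $q'\in\mathcal Q$, vanishing on $E$, with $G+\delta b+q'\ge a$ on $Z$. Since $F\ge\overline F$, the penalty $q:=q_0+\delta b+q'$ satisfies

$$(F+q)^*(u^*,x^*)\le r+\varepsilon,\qquad q\le\varepsilon\ \text{ on }K.$$

Direct the pairs $(K,\varepsilon)$ by increasing $K$ and decreasing $\varepsilon$. The corresponding quadruples $(u^*,x^*,q,\varepsilon)$ form an $N$-certificate.

(ii) By (i), the right-hand side in (b) says that $(F_N)^*\le h^*$. As $h=h^{**}$, this means $F_N\ge h$. Thus (b) says that $F_N$ and $F(0,\cdot)$ have the same minorants in $\Gamma(X)$. This happens if and only if they have the same continuous affine minorants, which is (a). ∎

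**COROLLARY 1.** *Assume $(G_{\{0\}})$ and that $F$ is $\tau$-lsc at each point of $\{0\}\times X$. Then statement (b) of Theorem 1 holds with $N=\{0\}$. With $\mathcal Q=\mathcal Q_s$, this applies to every lsc function $F$ having a continuous affine minorant.*

*Proof.* Here $F_{\{0\}}=\operatorname{co}(F(0,\cdot))$, so (a) holds. ∎

By (2.1), condition (1.1) implies (a) for every $N$ and every $\mathcal Q$. To recover Proposition 1 itself, we show that for convex functions the penalties can be absorbed into the multipliers.

**PROPOSITION 2.** *Let $\alpha=2$, and let $F\in\Gamma(Z)$ with $F(0,\cdot)$ proper. If $(x^*,r)$ has a $\{0\}$-certificate, then it has a linear certificate.*

*Proof.* By (3.1) and the Hahn–Banach sandwich theorem, there are $c_i\in\mathbb R$ and $w_i^*\in Z^*$ with

$$-q_i\le c_i+\langle w_i^*,\cdot\rangle\le F-\langle z_i^*,\cdot\rangle+r+\varepsilon_i.$$

The first inequality, read along lines through the origin, gives $c_i\ge0$ and $\langle w_i^*,z\rangle^2\le4c_iq_i(z)$. At a point $z_0=(0,x_0)\in\operatorname{dom}F$, the second then gives

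$$c_i-2\sqrt{c_iq_i(z_0)}\le F(z_0)-\langle x_i^*,x_0\rangle+r+\varepsilon_i.$$

So $(c_i)$ is eventually bounded, and $\langle w_i^*,(0,x)\rangle\to0$ for each $x\in X$. Finally, $F^*(z_i^*+w_i^*)\le r+\varepsilon_i-c_i\le r+\varepsilon_i$. ∎

*Remark 1.* Under the assumptions of Proposition 1, Theorem 1(i) and Proposition 2 apply to $F^{**}$, whose conjugate is $F^*$. They show that $(x^*,r)$ has a linear certificate relative to $F$ if and only if $\langle x^*,\cdot\rangle-r\le F^{**}(0,\cdot)$. Proposition 1 follows as in the proof of Theorem 1(ii).

In the next two examples, $U=X=\mathbb R$, $\alpha=2$, and $\mathcal Q=\mathcal Q_2$.

*Example 1.* Let $F=i_A$, where $A$ is the closed set $\{(0,0)\}\cup\{(u,x):u|x|\ge1\}$. Every point of $A$ other than the origin has $u>0$, so $F_U=F(0,\cdot)=i_{\{0\}}$. Thus (a) holds with $N=U$. An explicit $U$-certificate for $(x^*,0)$ is

$$u_n^*=-n^2|x^*|^3,\qquad x_n^*=x^*,\qquad q_n(u,x)=x^2/n,\qquad\varepsilon_n=1/n,$$

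as one checks by treating $|x|\le n|x^*|$ and $|x|\ge n|x^*|$ separately. On the other hand, $F^{**}(0,\cdot)\equiv0$, so (1.1) fails.

No augmentation in $u$ alone helps here. For any $\sigma:\mathbb R\to\mathbb R$, the conjugate of $F(u,x)+\sigma(u)$ is $+\infty$ at every $(u^*,x^*)$ with $x^*\ne0$, because $A$ contains $(1,x)$ whenever $|x|\ge1$.

The example also shows that $\alpha=1$ cannot be allowed. If $p$ is a seminorm and $(F+p)^*(u^*,x^*)<+\infty$, the points $(1/t,\pm t)$ with $t\to+\infty$ give $|x^*|\le p(0,1)$.

*Example 2.* Let $F(u,x)=-\min\{|u|,1\}$. Then $F_{\{0\}}=F(0,\cdot)\equiv0$, while $F_U\equiv-1$. So (a) holds for $N=\{0\}$ and fails for $N=U$.

We now drop the convexity of $h$. For $k\in\mathcal Q$ write $k_0:=k(0,\cdot)$. Let $\Gamma_{\mathcal Q}(X)$ be the set of $\tau$-lsc functions $h:X\to\mathbb R\cup\{+\infty\}$ such that $h+k_0$ is bounded below for some $k\in\mathcal Q$. This set contains $\Gamma(X)$.

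**THEOREM 2.** *If $F$ satisfies $(G_{\{0\}})$, the following statements are equivalent.*

(a) $\overline F(0,\cdot)=\overline{F(0,\cdot)}$.

(b) *For any $h\in\Gamma_{\mathcal Q}(X)$, one has $F(0,\cdot)\ge h$ if and only if, for every $k\in\mathcal Q$, each $(x^*,r)\in\operatorname{epi}(h+k_0)^*$ has a $\{0\}$-certificate relative to $F+k$.*

*Proof.* We first check that each $h\in\Gamma_{\mathcal Q}(X)$ is the supremum of its minorants of the form

$$\langle x^*,\cdot\rangle-r-k_0,\qquad k\in\mathcal Q.\tag{3.2}$$

Representations of this kind are standard in abstract convexity [13].

Choose $k$ with $h+k_0$ bounded below. Let $G$ equal $h+k_0$ on $\{0\}\times X$ and $+\infty$ elsewhere; it is $\tau$-lsc. Fix $z_0=(0,x_0)$ and a real $t<G(z_0)$, and let $E=\mathbb Rz_0$. If $x_0=0$, put $a\equiv t$ and $\delta=1$. Otherwise take $e_1=z_0$ in (2.2) and put
$$a:=t+\delta\big(1+\alpha(\langle z_1^*,\cdot\rangle-1)\big).$$
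The function $|s|^\alpha-1-\alpha(s-1)$ is nonnegative, and it is bounded away from zero outside each neighborhood of $s=1$. Since $G$ is bounded below and exceeds $t$ near $z_0$, we have $G+\delta b>a$ on $E$ for large $\delta$.

In both cases Lemma 2 provides $q\in\mathcal Q$ such that $(a-\delta b-q-k)(0,\cdot)$ is a minorant of $h$ of the form (3.2), with value $t-k_0(x_0)$ at $x_0$. This proves the representation.

Now apply Theorem 1(i) to $F+k$, which satisfies $(G_{\{0\}})$ and has envelope $\overline F+k$. The dual condition in (b) says that every minorant (3.2) of $h$ is a minorant of $\overline F(0,\cdot)$, that is, $h\le\overline F(0,\cdot)$. The inequality $F(0,\cdot)\ge h$ says that $h\le\overline{F(0,\cdot)}$. So (a) implies (b).

For the converse, take $h=\overline{F(0,\cdot)}$, which belongs to $\Gamma_{\mathcal Q}(X)$ by $(G_{\{0\}})$. Then (b) gives $\overline{F(0,\cdot)}\le\overline F(0,\cdot)$, and the opposite inequality always holds. ∎

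## 4. How many penalties are needed.

In this section $U$ and $X$ are nonzero Banach spaces. Let $\mathcal F_s$ (respectively, $\mathcal F_w$) be the class of norm lsc (respectively, weakly lsc) functions $F$ with $F(0,\cdot)$ proper and $\operatorname{dom}F^*\ne\emptyset$. Let $\mathcal A$ be the space of continuous affine functions on $Z$.

A linear space $\Psi$ of continuous real functions on $Z$ is called *sufficient* for a class $\mathcal F$ if the following holds. For each $F\in\mathcal F$ and each continuous affine $\ell\le F(0,\cdot)$, there is a net $(\phi_i)\subset\mathcal A+\Psi$ with $\phi_i\le F$ and $\phi_i(0,\cdot)\to\ell$ pointwise.

Linear certificates correspond to $\Psi=\{0\}$, and $\dim\Psi$ counts the additional scalar multipliers. The members of $\Psi$ need not be convex or nonnegative.

**THEOREM 3.** (i) *Some finite-dimensional $\Psi$ is sufficient for $\mathcal F_w$ if and only if $X$ is reflexive. Some finite-dimensional $\Psi$ is sufficient for $\mathcal F_s$ if and only if $\dim X<\infty$. In these cases one can take $\Psi=\operatorname{span}\{\|u\|^2,\|x\|^2\}$.*

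(ii) *No $\Psi$ with $\dim\Psi\le1$ is sufficient for either class.*

(iii) *The space of continuous quadratic forms is always sufficient for $\mathcal F_w$. It is sufficient for $\mathcal F_s$ if and only if $U$ and $X$ are isomorphic to Hilbert spaces.*

*Proof.* We begin with the positive assertions. Those in (iii) follow from Corollary 1 and (3.1), with $\alpha=2$ and $\mathcal Q=\mathcal Q_w$ or $\mathcal Q_2$.

For those in (i), it is enough to find, for each $\varepsilon>0$, an integer $n$ such that

$$F(u,x)\ge\ell(x)-n\|u\|^2-\varepsilon\|x\|^2-\varepsilon\quad\forall(u,x)\in Z.$$

Suppose that for every $n\ge1$ this fails at some point $(u_n,x_n)$. Since $F$ has a continuous affine minorant, there is a constant $c$ with
$$n\|u_n\|^2+\varepsilon\|x_n\|^2\le c(1+\|u_n\|+\|x_n\|).$$
Hence $(x_n)$ is bounded and $u_n\to0$. A subsequence of $(x_n)$ converges to some $x$, weakly if $X$ is reflexive and in norm if $\dim X<\infty$. Lower semicontinuity gives $F(0,x)\le\ell(x)-\varepsilon$, a contradiction.

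For the negative assertions we take $\ell=0$ and the function $F_A$ equal to $-1$ on a set $A$ and to $0$ elsewhere, where $A$ is disjoint from $\{0\}\times X$. This function belongs to $\mathcal F_s$ if $A$ is closed, and to $\mathcal F_w$ if $A$ is weakly closed.

Let $\Psi$ be finite-dimensional. Write $\Psi=\Psi_0\oplus\Psi_1$, where $\Psi_0$ consists of the $\psi\in\Psi$ with $\psi(0,\cdot)$ affine. Consider a net $\phi_i=\chi_i+\psi_i$, with $\chi_i\in\mathcal A+\Psi_0$ and $\psi_i\in\Psi_1$, such that $\phi_i(0,\cdot)\to0$ pointwise. The functionals

$$\phi\mapsto\phi(0,x+y)+\phi(0,x-y)-2\phi(0,x),\qquad x,y\in X,$$

vanish on $\mathcal A+\Psi_0$. They separate the points of $\Psi_1$, because a continuous function with zero second differences is affine. Since $\dim\Psi_1<\infty$, it follows that

$$\psi_i\to0\ \text{ in }\Psi_1,\qquad\chi_i(0,0)\to0.\tag{4.1}$$

(i) Choose a closed ball $B\subset X$ of positive radius, centered at $0$, on which $\psi(0,\cdot)$ is bounded for every $\psi\in\Psi_1$. If $X$ is not reflexive, the Eberlein–Šmulian theorem gives a sequence $(y_n)\subset B$ without weak cluster points. If $\dim X=\infty$, there is one without norm cluster points.

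By continuity of the members of a basis of $\Psi$, we can choose $u_n\ne0$ with $u_n\to0$ and

$$\phi(u_n,\pm y_n)-\phi(0,\pm y_n)\to0\quad\forall\phi\in\mathcal A+\Psi.$$

The set $A=\{(u_n,\pm y_n):n\ge1\}$ is weakly closed in the first case and closed in the second. If $\phi_i\le F_A$, averaging over the two signs gives

$$\chi_i(0,0)+\limsup_n\tfrac12\big(\psi_i(0,y_n)+\psi_i(0,-y_n)\big)\le-1.$$

This cannot hold for all $i$, since by (4.1) $\chi_i(0,0)\to0$ and $\psi_i(0,\cdot)\to0$ uniformly on $B$.

(ii) As $\mathcal F_w\subset\mathcal F_s$, it is enough to treat $\mathcal F_w$. If $\Psi_1=\{0\}$, the preceding argument works with $y_n=ny$ for any $y\ne0$. Otherwise $\Psi_0=\{0\}$, so each $\chi_i$ is affine on $Z$. Take $A=\{(\pm u_0,0)\}$ with $u_0\ne0$. Then $\phi_i\le F_A$ gives
$$\chi_i(0,0)+\tfrac12\big(\psi_i(u_0,0)+\psi_i(-u_0,0)\big)\le-1,$$
contradicting (4.1).

(iii) Assume that quadratic forms are sufficient for $\mathcal F_s$. For each closed $A$ disjoint from $\{0\}\times X$, there is then $\phi\le F_A$ with $\phi(0,0)>-1/2$, where $\phi$ is the sum of a continuous affine function and a continuous quadratic form $\omega$. Note that

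$$\tfrac12\big(\phi(z)+\phi(-z)\big)=\phi(0,0)+\omega(z).\tag{4.2}$$

For $A=\{(u,0):\|u\|=1\}$ this yields $-\omega(u,0)\ge\|u\|^2/2$. So $U$ has an equivalent Hilbert norm.

Next let $Y$ be a closed separable subspace of $X$, and let $(y_j^*)\subset Y^*$ be a sequence separating its points. Put $Y_n:=\bigcap_{j\le n}\ker y_j^*$. Fix $u_0\ne0$ and let

$$A:=\{(u_0/n,y):\ n\ge1,\ y\in Y_n,\ \|y\|=1\}.$$

This set is closed: a convergent sequence in $A$ with unbounded indices $n$ would produce a unit vector annihilated by all the $y_j^*$.

The corresponding $\phi$ is Lipschitz on bounded sets. Hence, for large $n$, $\phi(0,\cdot)\le-3/4$ on the unit sphere of $Y_n$. By (4.2), $-\omega(0,y)\ge\|y\|^2/4$ on $Y_n$. As $Y_n$ has finite codimension in $Y$, the space $Y$ is isomorphic to a Hilbert space.

By Kwapień's theorem [11], a Banach space is isomorphic to a Hilbert space if and only if it has type 2 and cotype 2. The failure of either property is witnessed by countably many vectors, so $X$ is isomorphic to a Hilbert space. ∎

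## 5. The Farkas lemma for closed nonconvex systems.

From now on $U$ and $X$ are again locally convex, and $\mathcal Q=\mathcal Q_s$. Consider $f:X\to\mathbb R\cup\{+\infty\}$, a set $C\subset X$, a map $H:\operatorname{dom}H\subset X\to U$, and a cone $S\subset U$. We assume that

$$f+i_C\text{ is lsc and }\{(u,x):x\in\operatorname{dom}H,\ H(x)+u\in-S\}\text{ is closed},\tag{5.1}$$

$$f\ge-c-p^\beta\text{ on }C\text{ for some }c\in\mathbb R,\ 0<\beta<\alpha,\text{ and continuous seminorm }p\text{ on }X.\tag{5.2}$$

Condition (5.1) holds when $f$ is lsc, $H$ is continuous on $X$, and $C$ and $S$ are closed. Since $\alpha$ may be chosen freely, (5.2) allows any polynomial lower bound.

For $u^*\in U^*$ and $q\in\mathcal Q$, define the Lagrangian

$$L(u^*,q,x):=f(x)+\inf_{v\in H(x)+S}\{\langle u^*,v\rangle+q(-v,x)\},$$

with value $+\infty$ if $x\notin\operatorname{dom}H$.

**PROPOSITION 3** (the Farkas lemma). *Assume (5.1) and (5.2). Let $h\in\Gamma(X)$, and consider the following statements.*

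(A) *If $x\in C$ and $H(x)\in-S$, then $f(x)\ge h(x)$.*

(A′) *For every convex combination of points $x_k\in C\cap\operatorname{dom}H$ with $\sum_k\lambda_kH(x_k)\in-S$, one has $\sum_k\lambda_kf(x_k)\ge h(\sum_k\lambda_kx_k)$.*

$(\mathrm B_N)$ *For each $x^*\in\operatorname{dom}h^*$ there is a net $(u_i^*,q_i,\varepsilon_i)\subset U^*\times\mathcal Q\times\mathbb R$ such that $\varepsilon_i\to0_+$, $q_i\to0$ pointwise on $N\times X$, and*

$$L(u_i^*,q_i,x)\ge\langle x^*,x\rangle-h^*(x^*)-\varepsilon_i\quad\forall x\in C,\ \forall i.$$

*Then* (A) *is equivalent to* $(\mathrm B_{\{0\}})$. *If $S$ is convex,* (A′) *is equivalent to* $(\mathrm B_U)$.

*Proof.* Let $F(u,x):=(f+i_C)(x)+i_{-S}(H(x)+u)$, with value $+\infty$ for $x\notin\operatorname{dom}H$. This function is lsc by (5.1) and satisfies every $(G_N)$ by (5.2). The substitution $v=-u$ gives

$$(F+q)^*(u^*,x^*)=-\inf_{x\in C}\{L(u^*,q,x)-\langle x^*,x\rangle\}.$$

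By Theorem 1(i), $(\mathrm B_N)$ is equivalent to $F_N\ge h$. For $N=\{0\}$ this is (A), because $h$ is convex.

If $S$ is convex, points $u_k\in-H(x_k)-S$ with $\sum_k\lambda_ku_k=0$ exist exactly when $\sum_k\lambda_kH(x_k)\in-S$. Hence $F_U\ge h$ is (A′). ∎

*Remark 2.* In contrast with [7, Propositions 5 and 6], no identity between biconjugates is required, and the system may be infeasible. In exchange, we assume (5.1), and the Lagrangian contains the penalty $q_i$.

## 6. Optimality and duality for nonconvex problems.

With the data of section 5 and $h\in\Gamma(X)$, consider

$$(\mathrm P)\qquad\text{minimize }f(x)-h(x)\text{ over }\Omega:=C\cap H^{-1}(-S).$$

**PROPOSITION 4** (optimality condition). *Assume (5.1) and (5.2). A point $\bar x\in\Omega\cap\operatorname{dom}f\cap\operatorname{dom}h$ is a global solution of* (P) *if and only if* $(\mathrm B_{\{0\}})$ *holds with $h^*(x^*)$ replaced by $h^*(x^*)+h(\bar x)-f(\bar x)$.*

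*Proof.* Apply Proposition 3 to the function $h+f(\bar x)-h(\bar x)$. ∎

**PROPOSITION 5** (duality theorem). *Assume (5.1) and (5.2). Then*

$$\inf(\mathrm P)=\inf_{x^*\in\operatorname{dom}h^*}\Big[h^*(x^*)+\sup_{(u_i^*,q_i)}\ \liminf_i\ \inf_{x\in C}\{L(u_i^*,q_i,x)-\langle x^*,x\rangle\}\Big],$$

*where the supremum is taken over the nets in $U^*\times\mathcal Q$ with $q_i(0,\cdot)\to0$ pointwise. This supremum is attained whenever it is finite.*

*Proof.* Put $\mu(x^*):=\inf_{x\in\Omega}\{f(x)-\langle x^*,x\rangle\}$. For $x\in\Omega$, the choice $v=0$ gives $L(u_i^*,q_i,x)\le f(x)+q_i(0,x)$. So the supremum is at most $\mu(x^*)$.

For each real $m\le\mu(x^*)$, Proposition 3 applied to the function $\langle x^*,\cdot\rangle+m$ gives a net whose lower limit is at least $m$. Thus the supremum equals $\mu(x^*)$, and it is attained when finite.

Finally, as in Toland duality [15], the equality $h=h^{**}$ and an exchange of infima give
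$$\inf(\mathrm P)=\inf_{x^*\in\operatorname{dom}h^*}\{h^*(x^*)+\mu(x^*)\}.\qquad∎$$

## REFERENCES

[1] E. M. Bednarczuk and M. Syga, *Lagrangian duality for nonconvex optimization problems with abstract convex functions*, arXiv:2011.09194, 2020.

[2] J. M. Borwein, *A note on perfect duality and limiting Lagrangeans*, Math. Programming, 18 (1980), pp. 330–337.

[3] J. M. Borwein and Q. J. Zhu, *Techniques of Variational Analysis*, Springer, New York, 2005.

[4] R. Correa, A. Hantoute, and M. A. López, *Weaker conditions for subdifferential calculus of convex functions*, J. Funct. Anal., 271 (2016), pp. 1177–1212.

[5] N. Dinh, M. A. Goberna, M. A. López, and M. Volle, *Convex inequalities without constraint qualification nor closedness condition, and their applications in optimization*, Set-Valued Var. Anal., 18 (2010), pp. 423–445.

[6] N. Dinh, M. A. Goberna, and M. Volle, *Around a Farkas type lemma*, arXiv:2305.18749, 2023.

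[7] N. Dinh, M. A. López, and M. Volle, *Functional inequalities in the absence of convexity and lower semicontinuity with applications to optimization*, SIAM J. Optim., 20 (2010), pp. 2540–2559.

[8] N. Dinh, G. Vallet, and M. Volle, *Functional inequalities and theorems of the alternative involving composite functions*, J. Global Optim., 59 (2014), pp. 837–863.

[9] M. V. Dolgopolik, *Convergence analysis of primal-dual augmented Lagrangian methods and duality theory*, arXiv:2409.13974, 2024.

[10] F. García-Castaño and M. Á. Melguizo-Padial, *Norm-cone conjugation for nonconvex optimization: Scalar duality and exact distance penalization*, arXiv:2607.13495, 2026.

[11] S. Kwapień, *Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients*, Studia Math., 44 (1972), pp. 583–595.

[12] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

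[13] A. M. Rubinov, *Abstract Convexity and Global Optimization*, Kluwer, Dordrecht, 2000.

[14] A. M. Rubinov, X. X. Huang, and X. Q. Yang, *The zero duality gap property and lower semicontinuity of the perturbation function*, Math. Oper. Res., 27 (2002), pp. 775–791.

[15] J. F. Toland, *Duality in nonconvex optimization*, J. Math. Anal. Appl., 66 (1978), pp. 399–415.

[16] J. Vanderwerff and Q. J. Zhu, *A limiting example for the local "fuzzy" sum rule in nonsmooth analysis*, Proc. Amer. Math. Soc., 126 (1998), pp. 2691–2697.
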